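# On the Approximability of Just-In-Time Open-Shop and Job-Shop Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In just-in-time (JIT) shop scheduling, a job earns its weight only if it completes exactly at its due date. Maximizing the total weight earned is strongly NP-hard in the two-machine open shop and job shop, and to our knowledge no approximation scheme was known for either. We give a randomized polynomial-time approximation scheme for the open shop on any fixed number of machines, with arbitrary weights, due dates and processing times. The scheme also applies to job shops with a fixed number of machines and at most two operations per job. The bound of two is best possible unless NP = RP: with three machines and three operations per job, the job-shop problem is NP-hard to approximate within some constant factor, even with unit weights. We also show that the three-machine open shop is W[1]-hard with respect to the number of due dates. Under a standard parameterized assumption, the exponent in the running time of any scheme for it must depend on the accuracy.

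## 1 Introduction

A manufacturer working just in time wants each order to be finished when it is due, neither earlier nor later. In the standard model of this requirement, the manufacturer accepts some orders, completes each exactly at its due date, and maximizes their total weight. On one machine this is weighted interval scheduling. In a shop, each accepted job also has earlier operations that must be placed somewhere.

Most of what is known concerns flow shops, where the operations pinned to due dates all belong to the last machine. In open shops and job shops, every machine may carry both kinds of operations. The pinned operations cut the machine into idle intervals, and the other operations must be packed into these intervals without preemption. Choosing the jobs thus determines both the items and the bins of a packing problem. Moreover, no machine can be delayed even slightly, so the usual device of stretching the schedule is unavailable.

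Hermelin, Shabtay and Talmon [14] asked which restrictions make the hard JIT shop problems tractable. They studied flow shops with few due dates, and named job shops and open shops as directions for further work. We study these two systems without restricting the numerical data, and ask when they can be solved to arbitrary accuracy.

### 1.1 Basic Concepts

Let OPT denote the optimal value of an instance.

**Definition 1.** A *randomized polynomial-time approximation scheme* (randomized PTAS) is an algorithm that, for every fixed $\varepsilon>0$, runs in time polynomial in the binary input length and returns a feasible solution of expected value at least $(1-\varepsilon)\mathrm{OPT}$. It is *efficient* if its running time is $f(\varepsilon)$ times a fixed polynomial, for a computable function $f$.

A *fixed-parameter algorithm* for a parameter $k$ runs in $f(k)$ times a fixed polynomial. W[1]-hard problems are conjectured to have no such algorithm, even a randomized one.

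### 1.2 Problem Definition

There are $n$ jobs, available at time zero, and $m$ machines $M_1,\ldots,M_m$. Job $J_j$ has a due date $d_j$, a weight $w_j$, and at most one operation on each machine. Its operation on $M_i$ has length $p_j^{(i)}$. All these numbers are positive integers. For an operation $o$, we write $p_o$ for its length and $w_o$ for the weight of its job.

A feasible schedule accepts a set $E$ of jobs and gives each of their operations an interval $(s_o,s_o+p_o]$ with $s_o\ge0$. Operations sharing a machine or a job must be disjoint, and the last operation of each $J_j\in E$ must end exactly at $d_j$. We call this operation *final* and the others *early*. The objective is to maximize $\sum_{J_j\in E}w_j$. Rounding all start times down preserves feasibility, so they may be assumed integral whenever convenient.

In the open shop, $O_m\,||\sum_{J_j\in E}w_j$, the operations of a job may be processed in any order. In the job shop, $J_m\,||\sum_{J_j\in E}w_j$, each job has a prescribed order. With unit weights we write the objective as $|E|$.

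Our algorithm handles a common generalization, the *extended open shop*. Here each job specifies which of its operations may be final, and there is no other restriction on the order. This includes the open shop, and the job shop with at most two operations per job.

### 1.3 Related Work

Choi and Yoon [6] proved that the JIT flow shop is NP-hard on two machines and strongly NP-hard on three. Shabtay and Bensoussan [17] gave a fully polynomial approximation scheme for the two-machine flow shop, later accelerated in [9]. They also proved that the two-machine open shop and job shop are strongly NP-hard. These are the closest earlier results to ours. Parameterized results appear in [14] for flow shops and in [13] for unrelated machines. If all admissible placements of the jobs are listed explicitly, the algorithm for split intervals [3] gives a ratio of $O(m)$.

A related problem is throughput maximization, in which single-operation jobs have time windows. For unit weights, the block decomposition of Chuzhoy, Ostrovsky and Rabani [7] led to a ratio of $4/3+\varepsilon$ [1], recently improved to $12/11+\varepsilon$ [5]. Approximation schemes are known in special cases, such as a constant number of processing times [15] or due dates [16].

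We use several ideas from earlier work:

- Armbruster, Grandoni, Tinguely and Wiese [1] treat sampled operations as anonymous slots and reassign jobs to them by grouping and matching.
- Sampling down a tree from a linear program appears in [11] and, for dynamic programs, in [2].
- Our packing step uses linear grouping [10] and the rounding of Shmoys and Tardos [18].
- Our job-shop reduction encodes literals by intervals, as Spieksma [19] did for interval selection.

### 1.4 Research Objective

Our objective is to determine which JIT open shops and job shops with a fixed number of machines admit an approximation scheme. Table 1 summarizes the answer.

| | $m=2$ | fixed $m\ge3$ |
|---|---|---|
| Open shop | randomized PTAS (Theorem 1) | randomized PTAS (Theorem 1), but no efficient one (Theorem 3) |
| Job shop, at most two operations per job | randomized PTAS (Theorem 1) | randomized PTAS (Theorem 1) |
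| Job shop, three operations per job | not applicable | no randomized PTAS (Theorem 2) |

*Table 1. The negative entries hold under the assumptions in Corollary 1 and Theorem 3.*

Section 2 discretizes time. It then shows that a job need not be matched to particular places for its early operations: it suffices that the supply of places approximately equals the demand, on average over time.

Section 3 obtains this balance from a linear program over a hierarchy of time windows. The hierarchy has logarithmic depth, so we can afford neither a constant fractional loss nor a logarithmic number of guessed bits at each level. We avoid the first by pooling the errors of all levels. We avoid the second by showing that a typical root-to-leaf path has a description of logarithmic *total* length.

Section 4 contains the hardness results.

## 2 General Properties

In Sections 2 and 3 we consider the extended open shop with fixed $m\ge2$, and assume that $1/\varepsilon\ge4$ is an integer. Constants in $O(\cdot)$ depend only on $m$. Those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$.

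Remove all jobs that cannot be scheduled even alone. Replace each $w_j$ by $\lfloor nw_j/(\varepsilon w_{\max})\rfloor$, and remove jobs of weight zero. This loses at most an $\varepsilon$ fraction of the optimum. We may therefore assume that $1\le w_j\le n/\varepsilon$.

### 2.1 A Polynomial Set of Time Points

**Lemma 1.** *In polynomial time one can compute a set $\mathcal T\subseteq[0,d_{\max}]$, containing $0$ and $d_{\max}$, such that some feasible schedule of weight $(1-O(\varepsilon))\mathrm{OPT}$ starts and ends all its operations in $\mathcal T$.*

*Proof.* We modify an optimal integral schedule in three steps.

**Step 1: a coarse set.** Reject each job independently with probability $\varepsilon$. Call the maximal idle intervals of the resulting schedule *gaps*. For an operation $o$, let $I(o)$ be the earliest among the longest gaps preceding it on its machine. Let $L(o)$ be the length of this gap, or zero if there is none.

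Put $q=\varepsilon^{-2}$. Call $o$ *bad* if at least $q$ remaining operations preceding it on its machine are longer than $L(o)$. In that case, none of the $q$ longest operations that originally preceded it was rejected. This has probability at most $(1-\varepsilon)^q\le\varepsilon$. Reject all jobs with a bad operation, without redefining the gaps, and fix an outcome with total loss $O(\varepsilon)\mathrm{OPT}$.

For each remaining $o$, the start of $o$ and the start of $I(o)$ both have the form $b+y$. Here $b$ is a sum of fewer than $q$ processing times and $0\le y\le2nL(o)$. Let $\mathcal T_0$ consist of all $d_j$, all $d_j-p_j^{(i)}$, and all numbers $b+ku$, where $b$ is such a sum, $k\in\{0,\ldots,64mn^2\}$, and $u$ is a power of two in $[1/(16mn),d_{\max}]$. This set has polynomial size.

For $L=L(o)>0$, let $u$ be the power of two in $(L/(16mn),L/(8mn)]$. Then $[s_o,s_o+u]$ meets $\mathcal T_0$. Also, $I(o)$ contains at least $L/u-2$ consecutive intervals of length $u$ with endpoints in $\mathcal T_0$. Fix these intervals once for each such gap.

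Call an operation *hidden* if its closed interval misses $\mathcal T_0$. A hidden operation $o$ is early and satisfies $L(o)>0$ and $p_o<u$. Process the machines one at a time. Whenever possible, move a hidden operation $o$ to the start of an unused interval of $I(o)$ that does not overlap the other operations of its job.

If those other operations cover less than half of $I(o)$, they overlap at most $L/(2u)+2(m-1)$ of its intervals. Since $L/u\ge8mn$, the move is then possible. At most $2m$ jobs can each cover half of a given gap. Thus at most $2m$ operations with the same $I(o)$ remain hidden.

A *cell* is a maximal open interval disjoint from $\mathcal T_0$. Hidden operations in the same cell and on the same machine have the same $I(o)$. Otherwise the gap of the later one, which meets $\mathcal T_0$, would lie between them. Consequently, each cell meets at most $c=m(2m+2)$ operations.

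**Step 2: bounded components.** Link two operations if some cell contains an endpoint of each. Every operation has at most $2c$ links. Reject the job of each operation that is linked to one more than $1/\varepsilon$ times heavier. This costs $O(\varepsilon)\mathrm{OPT}$.

Next, partition the jobs by $\lfloor\log_{1/\varepsilon}w_j\rfloor$ modulo $1/\varepsilon$, and reject the lightest part. Within each connected component, weights now differ by a factor of at most $\Gamma=\varepsilon^{-1/\varepsilon}$.

List the operations of each component by start time, and mark every $(\Gamma/\varepsilon)$-th one. For each marked operation, take the largest $z\in\mathcal T_0$ not exceeding its start. Reject the jobs of the at most $m$ operations of the component that contain $z$ in their interior. They weigh at most $m\varepsilon$ times as much as the $\Gamma/\varepsilon$ consecutive operations ending with the marked one. The total cost is again $O(\varepsilon)\mathrm{OPT}$. No link crosses such a point $z$, so each remaining component has at most $q'=\Gamma/\varepsilon+c$ operations.

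**Step 3: shifting.** Process the operations by start time. For an operation $o$, let $z$ be the largest point of $\mathcal T_0$ not exceeding $s_o$. Start $o$ at the maximum of $z$ and the new completion times of all operations that previously ended in $(z,s_o]$.

No operation moves to the right, and final operations do not move. An operation that ended by the start of another still does so. Hence the schedule remains feasible. Each new endpoint is a point of $\mathcal T_0$ plus the lengths of distinct operations from one component. Let $\mathcal T$ consist of all numbers in $[0,d_{\max}]$ obtained by adding at most $q'$ processing times to a point of $\mathcal T_0$. ∎

### 2.2 From Plans to Schedules

We next define a partial schedule in which some early operations have not yet been assigned a place.

**Definition 2.** Let $0<\delta\le\varepsilon$. A *$\delta$-plan* consists of the following.

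1. A set of jobs. For each job, a final operation and possibly some early operations are *fixed* in intervals that obey the rules for this job. Its other operations are *requests*.
2. A set of *slots*. A slot is an interval on a machine, with a positive integral length and a positive weight. On each machine, the fixed operations and slots are pairwise disjoint. Slots and requests are called *tokens*. A token $x$ has length $p_x$, weight $w_x$, and *ratio* $r_x=p_x/w_x$.
3. A finite set of *checkpoints* $t$, each with a time $\tau(t)$ and a mass $g(t)>0$.
4. Numbers $\lambda_x(t)\ge0$ with $w_x\lambda_x(t)\le\delta^4g(t)$. If $\lambda_x(t)>0$ and $x$ is a slot, then $x$ ends by $\tau(t)$. If $\lambda_x(t)>0$ and $x$ is a request, then no fixed operation of its job starts before $\tau(t)$.

We call $w_x\lambda_x(t)$ the *mass of $x$ at $t$*. Let $S_{it}$ be the measure on the plane that places this mass at $(p_x,r_x)$ for every slot $x$ of $M_i$. Define $R_{it}$ likewise for requests. We write $|\cdot|$ for the total mass of a measure.

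Let $D_{it}$ be the maximum of $|S_{it}(Q)-R_{it}(Q)|$ over all rectangles $Q$, that is, products of two intervals. With $\Lambda_x=\sum_t\lambda_x(t)$, the *defect* of the plan is
$$D=\sum_xw_x|1-\Lambda_x|+\sum_{i,t}D_{it}.$$
Its *load* $U$ is $\sum_tg(t)$ plus the total weight of its fixed operations and tokens. Its *weight* $W$ is the total weight of its jobs.

**Lemma 2.** *Given a $\delta$-plan, a randomized polynomial-time algorithm finds a feasible schedule of expected weight at least*
$$W-O(\varepsilon)U-O_\varepsilon(D+\delta U).$$

*Proof.* Call a loss *negligible* if its expectation is $O(\varepsilon)U+O_\varepsilon(D+\delta U)$. Whenever $\Lambda_x>1$, divide $\lambda_x$ by $\Lambda_x$. This does not increase $D$, so we may assume $\Lambda_x\le1$.

Steps 1–5 are performed independently on each machine, whose index we omit. Jobs are rejected only in Step 6.

**Step 1: reservoirs.** Let $F(z)$ be the amount of time in $[0,z]$ covered by slots. For each integer $k\ge-1$ with $2^{k+1}\le F(\infty)$, split $(2^k,2^{k+1}]$ into $1/\varepsilon$ equal parts. Choose one part $(a,a']$ uniformly at random. *Reservoir $k$* extends from the last time at which $F=a$ to the first time at which $F=a'$. The reservoirs are disjoint, and reservoir $k$ has length at least $\varepsilon2^k$.

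Since $F$ is constant on a fixed operation, such an operation overlaps a reservoir with probability at most $\varepsilon$. Call a slot *spoiled* if it overlaps a reservoir. Let $f_y$ be the value of $F$ at the end of slot $y$. If $p_y\le\varepsilon^2f_y$, then $(f_y-p_y,f_y]$ meets at most two parts. Hence
$$p_y\le\varepsilon^2f_y\quad\Longrightarrow\quad\Pr[y\text{ is spoiled}]\le2\varepsilon.\tag{1}$$

**Step 2: extreme ratios.** We now send request mass to reservoirs and slots, in a way that does not depend on the random choices. Let *epoch $k$* consist of the checkpoints with $2^{k+1}\le F(\tau(t))<2^{k+2}$. Reservoir $k$ ends by the time of each of these checkpoints. A checkpoint in no epoch has $S_t=0$, so its request mass is at most $D_t$ and is abandoned.

For a nonempty epoch $k$, put
$$h_k=\sum_{t\text{ in epoch }k}\bigl(g(t)+|S_t|+|R_t|\bigr),\qquad\theta_k=\frac{\varepsilon2^k}{h_k}.$$
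Note that $\sum_kh_k\le U$. Within epoch $k$, call a token *cheap* if $r_x\le\theta_k$, *expensive* if $r_x>\theta_k/\varepsilon^2$, and *medium* otherwise. Call it *long* if $p_x>\varepsilon^42^k$.

The slots with positive mass in epoch $k$ have total length less than $2^{k+2}$. This has two consequences.

- The expensive ones have total weight at most $4\varepsilon h_k$.
- At most $4\varepsilon^{-4}$ of them are long, so the long slot mass at $t$ is $O_\varepsilon(\delta^4g(t))$.

At each $t$, the corresponding request masses differ from these slot masses by at most $D_t$. Abandoning all expensive or long request mass is therefore a negligible loss.

Send the remaining cheap request mass of epoch $k$ to reservoir $k$. Its volume $\sum\lambda_x(t)p_x$ is at most $\theta_kh_k=\varepsilon2^k$. Each of these requests has length at most $\varepsilon$ times that of the reservoir.

**Step 3: medium ratios.** Fix $t$. Split the medium ratios into $O_\varepsilon(1)$ intervals, each spanning a factor of at most $1+\varepsilon$. Fix one interval, and let $S$ and $R$ be the resulting slot and request measures on lengths. They differ by at most $D_t$ on every interval. If $S=0$, abandon $R$.

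Otherwise, divide the lengths into classes $((1+\varepsilon)^e,(1+\varepsilon)^{e+1}]$. Choose $b=O_\varepsilon(1)$ so that every interval $[p,p/\varepsilon)$ meets at most $b$ classes. A class is *big* if its $S$-mass is at least $\varepsilon|S|/b$. There are at most $b/\varepsilon$ big classes.

Each big class forms one group, and all other classes together form one further group. The restrictions $S',R'$ to a group satisfy
$$S'([\varphi p,\infty))\ge R'([p,\infty))-d\qquad\text{for all }p>0.\tag{2}$$
For a big class this holds with $\varphi=1$ and $d=D_t$. For the further group it holds with $\varphi=1/\varepsilon$ and $d=\varepsilon|S|+(b/\varepsilon+1)D_t$. Indeed, that group is a union of at most $b/\varepsilon+1$ intervals, and $S'([p,p/\varepsilon))\le\varepsilon|S|$.

Lay out the slot mass of a group along a line, starting at zero, by nonincreasing length. Do the same for its request mass. Put $\gamma=\delta^2g(t)$. For each integer $i\ge1$, spread the request mass at positions $(d+i\gamma,d+(i+1)\gamma]$ uniformly over the slot positions $((i-1)\gamma,i\gamma]$.

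By (2), these positions exist, and a request $x$ is sent only to slots $y$ with $p_y\ge\varphi p_x$. No slot receives more than its own mass at $t$. That mass is at most $\delta^2\gamma$, so a slot receives at most a $\delta^2$ fraction of any request's mass at $t$. Each group leaves at most $d+\gamma$ unsent, which is negligible in total.

We also abandon the mass sent to spoiled slots. In epoch $k$, the medium slots with $f_y\le\varepsilon^22^k$ have total weight at most $\varepsilon^22^k/\theta_k=\varepsilon h_k$. Long slots have negligible mass, and (1) applies to all remaining medium slots. This loss is thus negligible too.

**Step 4: choosing how to use each slot.** For a slot or reservoir $y$, let $z_{xy}$ be the total mass sent from $x$ to $y$, divided by $(1+\varepsilon)^2w_x$. By the preceding steps, $\sum_xw_x(1-\sum_yz_{xy})$ is negligible, where $x$ ranges over requests. Moreover, $\sum_yz_{xy}\le1$, and $z_{xy}\le\delta^2$ for every slot $y$.

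A request–slot pair with $z_{xy}>0$ is either *tight*, meaning $p_x\le p_y\le(1+\varepsilon)p_x$, or *loose*, meaning $p_x\le\varepsilon p_y$. In both cases $r_x$ and $r_y$ are within a factor $1+\varepsilon$. Let $\alpha_yw_y$ and $\beta_yw_y$ be the tight and loose masses received by $y$. Then
$$\alpha_y+\beta_y\le1,\qquad\sum_{x\text{ tight}}z_{xy}\le\alpha_y,\qquad\sum_{x\text{ loose}}z_{xy}p_x\le\beta_yp_y.$$
Abandon the tight mass if $\alpha_y<\varepsilon$, and the loose mass if $\beta_y<\varepsilon$. This costs at most $2\varepsilon U$.

Independently for each slot, make it *single* with probability $\alpha_y$, a *bin* with probability $\beta_y$, and unused otherwise. Set $z'_{xy}=z_{xy}/\alpha_y$ for tight pairs at single slots, $z'_{xy}=z_{xy}/\beta_y$ for loose pairs at bins, and zero for other pairs. Reservoirs are always bins, with $z'_{xy}=z_{xy}$.

Given the reservoirs, $\sum_yz'_{xy}$ has mean $\sum_yz_{xy}\le1$ and variance at most $\delta^2/\varepsilon$. Scale it down to one whenever it exceeds one. This costs at most $w_x\delta/\sqrt\varepsilon$ in expectation.

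**Step 5: integral placement.** Each single slot now carries at most one fractional request in total. A bin of length $L$ carries fractional volume at most $L$, made up of requests of length at most $\varepsilon L$.

As in [18], sort the fractional requests of each bin by nonincreasing length. Divide them into compartments of total fraction one, except possibly the last. We obtain a fractional matching from requests to single slots and compartments. Decompose it into integral matchings and sample one, preserving all marginals.

A request in a compartment is no longer than the average request of the preceding compartment. A bin of length $L$ therefore receives total length at most $(1+\varepsilon)L$. Arrange its requests consecutively on a circle of circumference $(1+\varepsilon)L$, and rotate by a uniformly random multiple of $\varepsilon L$. Identify the arc $(0,L]$ with the bin, and keep the requests lying inside it. Each request in the bin is lost with probability at most $2\varepsilon$, and covers any prescribed time with probability at most $\varepsilon$.

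A request matched to a single slot is placed at its start. At most one slot contains a prescribed time, and a given request is matched to it as a single slot with probability at most $\delta^2$. Overall, each request covers any prescribed time with probability at most $2\varepsilon$.

**Step 6: combining the machines.** Every placed request ends by the start of all fixed operations of its job, by Definition 2(4). Two requests of the same job belong to different machines, so their positions are independent. If they overlap, one contains the right endpoint of the other. This has probability at most $4\varepsilon$.

Reject every job that has an unplaced request, two overlapping requests, or a fixed operation overlapping a reservoir. The remaining schedule is feasible, and the loss is negligible. ∎

## 3 An Approximation Scheme for a Fixed Number of Machines

It remains to find a plan of large weight and small defect. Let $1/\delta\ge1/\varepsilon$ be an integer constant, to be chosen at the end, and put
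$$K=256m/\delta^4,\qquad\Delta=K^{2/\varepsilon},\qquad N=|\mathcal T|+n.$$
Constants in $O_\Delta(\cdot)$ may depend on $m$, $\varepsilon$ and $\delta$. Logarithms are binary.

The algorithm tries all integers $1\le G\le2mn^2/\varepsilon$ and $1\le\rho\le1/\varepsilon$. Each choice defines the scales
$$g_0=G,\qquad g_\ell=GK^{-2\rho}\Delta^{1-\ell}\quad(\ell\ge1).$$
Thus $K^2\le g_\ell/g_{\ell+1}\le\Delta$. Let $\ell^*=O_\varepsilon(\log N)$ be the first index with $g_{\ell^*}<1$.

### 3.1 Layouts with Short Descriptions

**Definition 3.** A *layout* is a rooted ordered tree in which every node has a time window and a label. The root has level zero and window $[0,d_{\max}]$. All nodes at level $\ell^*$ are leaves, and the label of a leaf says only that it is a leaf. The label of any other node lists:

- nondecreasing times from $\mathcal T$ that divide its window into the windows of at most $4\Delta$ children;
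- jobs, each with fixed operations and requests as in Definition 2;
- slots, each with the machine, length and weight of some input operation.

The following conditions must hold.

**(L1)** Fixed operations and slots start in $\mathcal T$ and lie in the window of the node listing them.

**(L2)** Along any path from the root, no job is listed twice, and the fixed operations and slots on each machine are disjoint.

**(L3)** Each token listed at a node $v$ carries a *tag* $(a,c,c')$. Here $a$ is the level of a proper ancestor of $v$, and $c<c'$ number two children of that ancestor with at least $K/8$ children between them. If the token is a slot, $v$ lies in the subtree of $c$. If it is a request, $v$ lies in the subtree of $c'$.

Nodes that are not on a common path have windows with disjoint interiors. Hence all fixed operations and slots on a machine are disjoint. No job can be listed at two such nodes either, since both windows would contain an interval ending at its due date.

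A leaf at level $\ell$ has *mass* and *load* $g_\ell$. Any other node has mass zero, and its load is the total weight of its fixed operations and tokens. A layout is *balanced* if the following hold at every node $v$, where $\ell$ is its level.

**(B1)** For every tag $(\ell,c,c')$, machine, length and weight, the subtree of $v$ has equally many slots and requests with these data.

**(B2)** The subtree of $v$ has total mass at least $g_\ell/4$ and total load at most $4mg_\ell$.

We also need to measure the length of a description. Let $N(v)$ be the number of points of $\mathcal T$ in the window of $v$, and number them from zero. The *precision* of one of these points is the least $b\ge0$ such that its number equals $\lfloor kN(v)/2^b\rfloor$ for some integer $0\le k<2^b$. The *size* of a label is one, plus $b+1$ for each dividing time of precision $b$, plus $\lceil\log N\rceil$ for each listed job or slot.

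The *history* of a node is the sequence of labels and child numbers from the root to that node, including its own label. Its size is the sum of the sizes of these labels. A history of size at most $B$ can be encoded in $O_\Delta(B)$ bits. Conditions (L1)–(L3) can be checked on individual histories.

**Lemma 3.** *There is a computable bound $B=O_\Delta(\log N)$ with the following property. For some $G\le2m\,\mathrm{OPT}$ and some $\rho$, there is a balanced layout whose jobs weigh $(1-O(\varepsilon))\mathrm{OPT}$ and whose histories all have size at most $B$.*

*Proof.* Take the schedule of Lemma 1, which we may assume is nonempty.

**The weight axis.** List the starts and completions of all operations chronologically, with completions first in a tie. Give each event of $J_j$ a half-open segment of length $w_j$, and concatenate these segments into an axis $[0,G)$. Then $G\le2m\,\mathrm{OPT}$. Let $T(x)$ be the time of the event whose segment contains $x$. The function $T$ is nondecreasing and right-continuous.

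The *span* of an operation is the smallest axis interval containing its two events. The *reach* of an early operation is the smallest axis interval containing its span and the span of its job's final operation. Let $\sigma_j$ be the largest span length of $J_j$. Spans on one machine are disjoint, so
$$\sum_j\sigma_j\le mG.\tag{3}$$

Call a length *ambiguous* if it lies in $[g_\ell/K,Kg_\ell)$ for some $\ell\ge1$. Each length is ambiguous for at most one $\rho$. We can therefore choose $\rho$ so that the jobs with an ambiguous $\sigma_j$ or reach length weigh $O(\varepsilon)\mathrm{OPT}$. Reject them. Neither this nor any later rejection changes the axis.

The *level* of an unambiguous length $y$ is the least $\ell\ge0$ with $y\ge Kg_{\ell+1}$. If $\ell\ge1$, then $y<g_\ell/K$. Let $\ell_j$ be the level of $\sigma_j$. Since $\sigma_j\ge2$, we have $\ell_j<\ell^*$.

**The tree.** We subdivide the axis recursively, so that each node $v$ at level $\ell$ is an axis interval with $g_\ell\le|v|\le4g_\ell$. For the analysis, we continue to level $\ell^*+2$.

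To subdivide $v$, put $g=g_{\ell+1}$ and first divide $v$ into equal parts of length between $2g$ and $3g$. Around each interior division point, take the centered interval of length $g$ and split it into $K$ equal pieces. Every second piece, taken closed, is a *zone*. We will select one *candidate* point in each retained zone, maintaining the invariant
$$\text{two candidates of levels }k'\le k\text{ are at least }g_k/K\text{ apart.}\tag{4}$$
The new candidates have level $\ell+1$. Discard zones at distance less than $g/K$ from a candidate of an earlier level. By (4), at most one earlier candidate is relevant to a division point, and it removes at most two zones.

Consider a retained zone $Z=[\alpha,\beta]$, and let $N(Z)=|\mathcal T\cap[T(\alpha),T(\beta)]|$. These $N(Z)$ points are consecutive, so one of them, say $z$, has precision at most
$$\lceil\log(N(v)/N(Z))\rceil.\tag{5}$$
The candidate of $Z$ is the least $x\in Z$ with $T(x)\ge z$. Events to its left occur no later than $z$, and events to its right occur no earlier than $z$. Invariant (4) is preserved.

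For each division point, choose one of its at least $K/2-2$ candidates uniformly at random. Cut the axis there, and use its time $z$ as the dividing time. All children have lengths in $[g,4g]$. If the span of an operation lies in a node, then the operation lies in that node's window.

Call an axis interval $Y$ *damaged* if it contains a chosen cut of some level $k$ with $|Y|<g_k/K$. By (4), during the entire construction $Y$ contains at most one candidate that could damage it. When this candidate appears, it is chosen with probability at most $1/(K/2-2)\le\varepsilon$. Reject all jobs with a damaged span or reach, and fix an outcome in which this costs $O(\varepsilon)\mathrm{OPT}$.

**The labels.** Make the nodes at level $\ell^*$ leaves. Each span of a remaining job $J_j$ lies in a node of level $\ell_j$. List $J_j$ at the node of this level containing the span of its final operation, and fix that operation. Treat each early operation according to the level $a$ of its reach length.

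- If $a\ge\ell_j$, its reach lies in the same node. Fix the operation there.
- If $a<\ell_j$, make the operation a request. List its original interval as a slot, at the node of level $\ell_j$ containing its span.

In the second case, the reach lies in a node of level $a$, beginning in a child $c$ and ending in a child $c'$. Its length is at least $Kg_{a+1}$, so at least $K/4-2\ge K/8$ children lie between them. Give both tokens the tag $(a,c,c')$.

Conditions (L1)–(L3) and (B1) now hold. The leaves below $v$ have total mass between $|v|/4$ and $|v|$. Each job or slot of weight $w$ listed in the subtree contributes at most $mw$ to the load, and has its own two events in $v$. The load of the subtree is thus at most $|v|+m|v|/2\le4mg_\ell$. This proves (B2).

**The sizes.** We claim that
$$\sum_v|v|\cdot\operatorname{size}(v)=O_\Delta(G\log N).\tag{6}$$
There are three contributions.

First, terms of size $O_\Delta(1)$ per label contribute $O_\Delta(G\ell^*)$.

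Second, $J_j$ and its slots account for at most $m$ entries, at nodes of length at most $4g_{\ell_j}\le4\Delta\sigma_j$. By (3), all these entries contribute $O_\Delta(G\log N)$.

Third, consider a dividing time of a level-$\ell$ node $v$, taken from a zone $Z$. Since $|Z|=g_{\ell+1}/K>8g_{\ell+2}$, some grandchild $u$ of $v$ has both endpoints in the interior of $Z$. Then $N(u)\le N(Z)$ and $|v|\le4\Delta^2|u|$. Different dividing times give different grandchildren. By (5), the remaining contribution is at most
$$4\Delta^2\sum_u|u|\log\frac{N(\text{grandparent of }u)}{N(u)}\le8\Delta^2G\log N.$$
The inequality holds because the logarithms telescope along the nodes containing any fixed axis point. This proves (6).

The left side of (6) is the integral, over the axis, of the size of the leaf history at each point. By Markov's inequality, for a suitable $B=O_\Delta(\log N)$, the topmost nodes with history size greater than $B-1$ have total length at most $\varepsilon G$. Turn these nodes into leaves. Delete every job that was listed in their subtrees or had a slot there, together with all its slots.

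Each deleted job has an event inside these nodes, so the loss is at most $\varepsilon G$. The verification of (B1) and (B2) still applies, and every history now has size at most $B$. ∎

### 3.2 A Linear Program over Histories

Let $\mathcal H$ be the set of all histories of size at most $B$ that obey Definition 3. It has $N^{O_\Delta(1)}$ elements and can be enumerated in polynomial time. Write $H'\succeq H$ if $H'$ equals or extends $H$. The level, mass, load and listed jobs of a history are those of its last node.

Introduce a variable $y_H\ge0$ for each $H\in\mathcal H$. The variables of the root histories sum to one. For each $H$ and each child number $c$ of its last node, the variables of the one-step extensions of $H$ through $c$ sum to $y_H$.

Any such vector defines a random layout. Choose a root history $H$ with probability $y_H$. Then, independently for each child, choose an extension $H'$ with probability $y_{H'}/y_H$, and continue recursively. Each history $H$ occurs with probability $y_H$. For every function $f$ on histories,
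$$\sum_{H'\succeq H}y_{H'}f(H')=y_H\cdot\mathbb E[\text{sum of }f\text{ over the subtree of }H\mid H].$$

We can therefore impose (B1) and (B2) *in conditional expectation* by linear constraints. For every $H$, of level $\ell$, require
$$\sum_{H'\succeq H}y_{H'}\operatorname{mass}(H')\ge\frac{g_\ell}{4}\,y_H,\qquad\sum_{H'\succeq H}y_{H'}\operatorname{load}(H')\le4mg_\ell\,y_H.\tag{7}$$
For every tag $(\ell,c,c')$, machine, length and weight, also require
$$\sum_{H'\succeq H}y_{H'}\bigl(\operatorname{slots}(H')-\operatorname{requests}(H')\bigr)=0,\tag{8}$$
where only tokens of the last node with these data are counted.

The objective is to maximize the expected weight of the listed jobs. The program has polynomial size. For the values $G,\rho$ of Lemma 3, it has an integral solution of value $(1-O(\varepsilon))\mathrm{OPT}$.

Fix any feasible solution. All histories on which we condition below have positive probability.

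**Lemma 4.** *Suppose $0\le f(H')\le\operatorname{load}(H')$ for all $H'$. Let $H$ have level $\ell$, and let $X$ be the sum of $f$ over the subtree of one child of $H$. Then*
$$\mathbb E[X^2\mid H]\le8mg_{\ell+1}\,\mathbb E[X\mid H].$$

*Proof.* Condition on a history $H'$ in that subtree. The subtree consists of the path from the child to $H'$ and the subtrees hanging off this path. Consider a path node at level $k$. Conditioning on the rest of the path does not affect the subtrees hanging off this node. By (7), their expected load plus the load of the node is at most $4mg_k$. Hence
$$\mathbb E[X\mid H']\le\sum_{k>\ell}4mg_k\le8mg_{\ell+1}.$$
The lemma follows from the identity $\mathbb E[X^2\mid H]=\sum_{H'}\Pr[H'\mid H]\,f(H')\,\mathbb E[X\mid H']$. ∎

We turn the random layout into a plan as follows. Its leaves are the checkpoints. For a leaf $t$, let $g(t)$ be its mass and $\tau(t)$ the left end of its window. For a node $e$, let $\mu_e$ be the expected mass of its subtree, conditional on its history.

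Consider a token $x$ with tag $(a,c,c')$, and let $k\ge K/8$ be the number of children between $c$ and $c'$. If $t$ lies in the subtree of one of these children $e$, set
$$\lambda_x(t)=\frac{g(t)}{k\mu_e}\le\frac{32\,g(t)}{Kg_{a+1}},\tag{9}$$
where the inequality uses (7). Otherwise set $\lambda_x(t)=0$.

**Lemma 5.** *The result is always a $\delta$-plan. It satisfies $\mathbb E[U]\le4mG$ and $\mathbb E[D]=O(\delta G)$.*

*Proof.* The window of $e$ lies between the windows of $c$ and $c'$, which gives the time conditions of Definition 2. A token with tag $(a,c,c')$ is listed at level at least $a+1$, so (7) gives $w_x\le4mg_{a+1}$. By (9) and the choice of $K$, we have $w_x\lambda_x(t)\le\delta^4g(t)$. The bound on $\mathbb E[U]$ is (7) at the root.

**The first part of the defect.** Let $X_e$ be the actual mass of the subtree of a node $e$ at level $a+1$. If $e$ is a leaf, then $X_e=\mu_e$. Otherwise, the subtrees of its children are independent given its history. By Lemma 4 and (7), the conditional variance of $X_e$ is at most $8mg_{a+2}\mu_e\le\delta^2\mu_e^2$. Thus $|X_e/\mu_e-1|$ has conditional expectation at most $\delta$.

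The number $\Lambda_x$ is the average of $X_e/\mu_e$ over the children between $c$ and $c'$. Given the history at level $a$, their subtrees are independent of those of $c$ and $c'$. Therefore
$$\mathbb E\sum_xw_x|1-\Lambda_x|\le\delta\,\mathbb E[U].\tag{10}$$

**The second part of the defect.** Fix a machine, and condition on the history of a leaf $t$. The subtrees hanging off the path to $t$ are independent. Each has the same distribution as when we condition only on its parent's history.

A token has positive mass at $t$ exactly when its tag $(a,c,c')$ refers to a node on this path and the path continues between $c$ and $c'$. The token then lies in the hanging subtree of $c$ or $c'$, and $\lambda_x(t)$ is determined by the tag and the history of $t$. By (8), the measures $S_t$ and $R_t$ have the same conditional mean, which we denote by $\nu$.

For any set $Q$ in the plane, $S_t(Q)$ is a sum of independent contributions from the hanging subtrees. By (9), the contribution of a subtree rooted at level $a+1$ is $32g(t)/(Kg_{a+1})$ times a sum of the kind considered in Lemma 4. That lemma gives
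$$\operatorname{Var}S_t(Q)\le\frac{256m}{K}\,g(t)\nu(Q)=\delta^4g(t)\nu(Q).\tag{11}$$
The same holds for $R_t$. Note that this bound does not depend on the number of levels.

Partition each coordinate axis into $O(1/\delta)$ intervals, each of which is a single point or has marginal $\nu$-mass at most $\delta|\nu|$. This gives $O(\delta^{-2})$ boxes. The boxes only partly covered by a rectangle $Q$ lie in at most four strips, each of mass at most $\delta|\nu|$. Hence, for all rectangles simultaneously,
$$|S_t(Q)-\nu(Q)|\le4\delta|\nu|+\sum_{\text{boxes }A}|S_t(A)-\nu(A)|.$$
By (11) and the Cauchy–Schwarz inequality, the last sum has expectation $O(\delta)\sqrt{g(t)|\nu|}$. Applying the same argument to $R_t$, we find that the conditional expectation of $D_t$ is $O(\delta)(g(t)+|\nu|)$.

Multiply by the probability of the leaf history, and sum over all leaf histories and machines. Using (10), we obtain
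$$\mathbb E\sum_{i,t}D_{it}=O(\delta)\,\mathbb E\Bigl[\sum_tg(t)+\sum_xw_x\Lambda_x\Bigr]=O(\delta G).$$
Together with (10), this proves the lemma. ∎

### 3.3 The Algorithm

> **Algorithm 1. Approximation scheme for the extended open shop.**
>
> **Initialization.** Round the weights and compute the set $\mathcal T$ of Lemma 1.
>
> For every pair $G,\rho$, perform the following steps.
>
> **Step 1.** Enumerate $\mathcal H$ and solve the linear program. If it is infeasible, skip this pair.
>
> **Step 2.** Sample a layout and turn it into a plan using (9).
>
> **Step 3.** Turn the plan into a schedule using Lemma 2.
>
> **Output.** The heaviest schedule found.

**Theorem 1.** *For every fixed $m$, the JIT extended open shop has a randomized PTAS. In particular, so do $O_m\,||\sum_{J_j\in E}w_j$ and the restriction of $J_m\,||\sum_{J_j\in E}w_j$ to at most two operations per job.*

*Proof.* For fixed $m,\varepsilon,\delta$, Algorithm 1 runs in polynomial time and returns a feasible schedule. Consider the pair $G,\rho$ given by Lemma 3. By Lemmas 2 and 5, the schedule found for this pair has expected weight at least
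$$(1-O(\varepsilon))\mathrm{OPT}-O(\varepsilon)G-O_\varepsilon(\delta)G.$$
None of the hidden constants depends on $\delta$, and $G\le2m\,\mathrm{OPT}$. Choosing $\delta$ sufficiently small in terms of $m$ and $\varepsilon$ gives $(1-O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

## 4 Hardness on Three Machines

### 4.1 The Job Shop with Three Operations per Job

Lemma 2 places the early operations of a job independently of one another. We now show that a single precedence constraint between two early operations of each job changes the approximability. In the reduction, idle intervals of increasing length impose a release date on the first operation. Idle intervals of decreasing length impose a deadline on the second.

We use the following known result (see [4]). There are constants $0<s<c\le1$ for which the following problem is NP-hard. The input is a CNF formula with $h$ clauses of at most three literals, in which each variable occurs at most three times. The task is to distinguish formulas in which at least $ch$ clauses can be satisfied from those in which at most $sh$ can.

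**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that approximating $J_3\,||\,|E|$ within a factor $1-\varepsilon_0$ is NP-hard. This holds even if every job visits each machine exactly once and all numbers are polynomially bounded.*

*Proof.* Given such a formula, put $Q=20h^2$, $P=10Q$ and $T=(h+1)P+6Q$. For $i=0,\ldots,h$, define
$$a_i=iP+Q+\frac{i(i+3)}2,\qquad b_i=(i+1)P+5Q-\frac{i(i-1)}2.$$

Create $2h+4$ *wall jobs*, each with three unit operations.

- For each $z\in\{a_0,\ldots,a_h,hP+9Q\}$, create a job with route $M_2,M_3,M_1$ and due date $z+1$.
- For each $z\in\{b_0,\ldots,b_h,8Q\}$, create a job with route $M_3,M_1,M_2$ and due date $z+1$.

Call the interval of a wall job's final operation a *wall*. For $i=1,\ldots,h$, the walls leave a free interval $A_i=(a_{i-1}+1,a_i]$ of length $P+i$ on $M_1$. They leave a free interval $B_i=(b_{i-1}+1,b_i]$ of length $P-i$ on $M_2$. All other maximal free intervals of these two machines within $(0,T+Q]$ have length at most $8Q<P-h$.

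For each occurrence of a literal in clause $i$, create a *literal job* with route $M_1,M_2,M_3$. Its first two operations have lengths $P+i$ and $P-i$.

We specify its third length and its due date by giving its final interval. Assign the variables disjoint integral intervals of length three in $(T,T+Q]$. Each variable has a sign that occurs at most once. Fix such a sign, and give its occurrence, if there is one, the whole interval. Give the occurrences of the other sign distinct unit subintervals. Two final intervals then overlap exactly when their literals are complementary.

Let $k^*$ be the maximum number of simultaneously satisfiable clauses. We claim that
$$\mathrm{OPT}=2h+4+k^*.\tag{12}$$

For the lower bound, accept all wall jobs, processing their early operations one after another in $(0,Q]$. For each clause $i$ satisfied by an optimal assignment, accept the job of one true literal. Process its first operation in $A_i$ and its second in $B_i$. This is feasible because $a_i<iP+2Q<b_{i-1}$ and $b_i<T$.

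For the upper bound, consider any feasible integral schedule. If a literal job overlaps a wall, it covers that unit interval completely, and the corresponding wall job is rejected. Different literal jobs cover different walls. These literal jobs and the accepted wall jobs therefore number at most $2h+4$ together.

Consider any other accepted literal job, belonging to clause $i$. Its lengths force its first operation into some $A_{i'}$ with $i'\ge i$, and its second into some $B_{i''}$ with $i''\le i$. The first operation ends after $i'P$. The second starts no later than
$$b_{i''}-(P-h)\le i''P+6Q<(i''+1)P.$$
Hence $i'\le i''$, and so $i'=i''=i$.

The first operation thus fills $A_i$, so there is at most one such job per clause. Their literals are consistent because their final intervals are disjoint. There are therefore at most $k^*$ of them, which proves (12).

It is consequently NP-hard to distinguish $\mathrm{OPT}\ge(2+c)h+4$ from $\mathrm{OPT}\le(2+s)h+4$. Any positive $\varepsilon_0<(c-s)/7$ suffices. ∎

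A randomized PTAS would distinguish these two cases with one-sided error. Theorems 1 and 2 thus give a dichotomy.

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $m\ge\mu\ge2$. The JIT job shop on $m$ machines, with at most $\mu$ operations per job on distinct machines, has a randomized PTAS if and only if $\mu=2$.*

### 4.2 The Open Shop with Few Due Dates

In $k$SUM we are given integers $x_1,\ldots,x_h$ and a target $B$. We ask whether $k$ of the integers, with repetitions allowed, sum to $B$. This problem is W[1]-hard with respect to $k$ (see [8, 14]). The next reduction uses complementary processing times, as does the three-machine flow-shop reduction in [14].

**Theorem 3.** *The problem $O_3\,||\,|E|$ is W[1]-hard with respect to the number of different due dates. It has no efficient randomized PTAS unless every problem in W[1] has a randomized fixed-parameter algorithm.*

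*Proof.* Assume $k\ge2$. Put $y_l=(k+1)(kx_l-B)$ and $P=1+\max_l|y_l|$. For each $i\in\{1,\ldots,k\}$ and $l\in\{1,\ldots,h\}$, create a job with due date $kP+i$. Its lengths on the three machines are $P+y_l$, $P-y_l$ and $1$. There are $k$ due dates.

Suppose that $k$ jobs can be accepted, and let $Y$ be the sum of their $y$-values. The loads of the first two machines give $kP\pm Y\le kP+k$. Since $k+1$ divides $Y$, we have $Y=0$. The corresponding $x$-values therefore sum to $B$.

Conversely, given a solution of $k$SUM, choose corresponding jobs with distinct due dates. Each of $M_1$ and $M_2$ has load $kP$, and each job needs $2P\le kP$ time on these two machines together. The optimal makespan of a two-machine open shop is the maximum of the machine loads and job lengths [12]. These operations can thus be completed by time $kP$. The unit operations on $M_3$ then end exactly at their due dates.

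Hence $\mathrm{OPT}\ge k$ exactly for yes-instances. Also $\mathrm{OPT}\le3k$, since at most three jobs can end at a given time. A randomized scheme with $\varepsilon=1/(6k)$ therefore returns an optimal schedule with probability at least $1/2$. If it were efficient, it would give a randomized fixed-parameter algorithm for $k$SUM. ∎

## 5 Summary and Future Research

On any fixed number of machines, the weighted JIT open shop can be approximated arbitrarily well in randomized polynomial time. The same holds for job shops with at most two operations per job. Unless NP = RP, it fails for job shops with three operations per job, already on three machines with unit weights.

Three questions remain. First, we do not know whether Algorithm 1 can be derandomized. Second, its exponent is very large. Theorem 3 shows that some dependence of the exponent on $\varepsilon$ is presumably necessary on three machines, but an efficient scheme may exist on two. Third, the best approximation ratio for general JIT job shops, and its dependence on the number of machines, is still to be determined.
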